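# Assumption-Free Coverage of Out-of-Bag Prediction Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

A random forest is commonly given prediction intervals by taking a quantile of its out-of-bag residuals. It has been open whether these intervals have any coverage guarantee without assumptions on the data or the base learner. We answer this question by treating out-of-bag residuals as noisy calibration scores, where the noise is the deletion of a random part of the forest. With $n$ samples, $B=o(n)$ trees and nominal level $\alpha$, the miscoverage conditional on the fitted forest is at most $\alpha/d(p)+o_P(1)$. Here $p$ is the out-of-bag probability and $d(p)$ is an extremal constant for weighted Bernoulli sums. The factor $1/d(p)$ is optimal for every $p$. It equals $2$ for half-sampling and lies between $3.26$ and $6.47$ for the ordinary bootstrap. Deleting random trees at test time restores the nominal level. The restriction on $B$ cannot be dropped: when $B/n\to\infty$, coverage can tend to zero.

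## 1 Introduction

Each tree in a bagged ensemble ignores part of the training set. A training point can therefore be predicted by the trees that never saw it, which gives an out-of-bag residual at no extra cost (Breiman, 2001). Johansson et al. (2014) and Zhang et al. (2020) use a quantile of these residuals as the half-width of an interval around the forest's prediction. The method needs neither a holdout set nor refitting.

Its validity does not follow from conformal prediction, because the calibration residuals and the test residual come from different ensembles and are not exchangeable. Existing guarantees assume a consistent forest, or restrict the predictions and widen the interval, or concern a different interval. Kim et al. (2020, Section 2.3) point out the lack of a distribution-free guarantee for the original method. The usual informal defense is that out-of-bag predictions use fewer trees, so their errors should be larger and the interval conservative.

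Einbinder et al. (2024) made this kind of reasoning precise for a different problem, calibration with corrupted labels. Their argument has two steps. Noisy calibration scores control a *noisy* test score, and if the noise is dispersive, this control passes to the *clean* test score. We apply their plan to forests, taking the full forest as the clean object and a random sub-forest as its noisy version.

Both steps need new arguments. For label noise the first step follows from exchangeability. Here we prove it for arbitrary base learners when $B=o(n)$, and show that it fails otherwise. In the second step, deleting trees turns out not to be always dispersive, so the informal defense is wrong. It is, however, dispersive up to a constant factor, which we characterize exactly.

## 2 Out-of-Bag Calibration as Noisy Calibration

### 2.1 Problem Setup

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, and $Z_{\rm test}$ be i.i.d. from an arbitrary distribution $P$. Fix $p\in(0,1)$. We draw independent bags $S_1,\dots,S_B$, each a list of $m$ uniformly chosen training indices, in one of two ways:

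- **Subsampling:** $m=\lfloor(1-p)n\rfloor$, without replacement. We call the case $p=1/2$ *half-sampling*.
- **Bootstrap:** $m=\lfloor n\log(1/p)\rfloor$, with replacement. The ordinary bootstrap has $p=1/e$.

In both cases a given point is left out of a bag with probability $p+O(1/n)$. A base learner turns the data in bag $b$, together with an independent seed, into a model $f_b$. We call $f_b$ a tree, but the learner can be any measurable map.

Tree $b$ assigns to $z=(x,y)$ a vector $\varphi_b(z)\in\mathbb R^k$. A sub-forest is described by $\xi\in\{0,1\}^B$, and its score is

$$
s(z,\xi)=\rho\left(\frac{\sum_b\xi_b\varphi_b(z)}{\sum_b\xi_b}\right)\quad(\xi\ne\mathbf 0),\qquad s(z,\mathbf 0)=+\infty .
$$

Here $\rho:\mathbb R^k\to\mathbb R$ is a fixed semialgebraic function, meaning that its graph is a finite Boolean combination of polynomial inequalities. The main example is the **residual score**, with $\varphi_b(z)=y-f_b(x)$ and $\rho=|\cdot|$. Two others are:

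- bagged quantile regression, with $\varphi_b(z)=(f_b^{\rm lo}(x)-y,\ y-f_b^{\rm up}(x))$ and $\rho=\max$;
- classification, with $\varphi_b(z)=1-\hat\pi_b(y\mid x)$ and $\rho$ the identity.

In all three examples $\rho$ is convex.

**Recipe 1 (Out-of-bag prediction set).**

1. Set $\xi_{ib}=\mathbb 1\{i\notin S_b\}$ and compute $s_i=s(Z_i,\xi_i)$.
2. Let $\hat q$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest $s_i$, or $+\infty$ if this index exceeds $n$.
3. Return $\widehat C(x)=\{y:s((x,y),\mathbf 1)\le\hat q\}$.

For the residual score, $\widehat C(x)$ is the forest's prediction plus or minus $\hat q$. Let $\mathcal F$ be generated by the training data, the bags and the seeds. We study

$$
\mathrm{err}=\mathbb P\big(Y_{\rm test}\notin\widehat C(X_{\rm test})\mid\mathcal F\big),
$$

whose expectation is the marginal miscoverage.

The clean test score is $s_{\rm test}=s(Z_{\rm test},\mathbf 1)$. The noisy test score is $\tilde s_{\rm test}=s(Z_{\rm test},\xi)$, where $\xi$ has i.i.d. Bernoulli$(p)$ entries independent of everything else. We call this random sub-forest the *thinned forest*.

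### 2.2 A Motivating Example

Recipe 1 can undercover for quite an ordinary forest. Let $X$ be uniform on $[0,1]^\ell$, and let $Y\sim\text{Bernoulli}(\varepsilon)$ be independent of $X$. Each tree picks one coordinate at random and is fully grown on it, so it predicts the response of the nearest in-bag point along that coordinate.

**Proposition 1.** *Use the residual score, and let $\beta<1-(1-\alpha)^{1/p}$. There are fixed $B$ and $\varepsilon$ for which this forest has $\mathbb P(\mathrm{err}\ge\beta)\to1$ as $n,\ell\to\infty$.*

A nominal 90% interval can thus have coverage near 81% under half-sampling and near 75% under the bootstrap. A single erring tree spoils the prediction of the full forest, but it belongs to only a fraction $p$ of the out-of-bag sub-forests. We next determine how large such an effect can be.

### 2.3 Theoretical Analysis

#### 2.3.1 General Analysis

Our first result says that the out-of-bag scores can stand in for a holdout sample of noisy scores. Define

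$$
F(t)=\frac1n\sum_{i=1}^n\mathbb 1\{s_i\le t\},\qquad
G(t)=\mathbb P(\tilde s_{\rm test}\le t\mid\mathcal F),\qquad
\Delta=\sup_t|F(t)-G(t)|.
$$

**Theorem 1.** *There is a constant $C$, depending only on $p$ and $\rho$, such that for every $P$, every base learner, and all $n$ and $B$,*

$$
\mathbb E\Delta^3\le C\sqrt{B/n}.
$$

The trees may be unbounded and unstable, and the scores may have atoms. Uniformity in $t$ matters because $\hat q$ depends on the same trees as $F$ and $G$.

The proof uses the fact that a score depends on the forest through a sum of $B$ vectors. The ways in which such a sum can distinguish one training point's bags from another's form a class of VC dimension $O(B)$. When $B\ll n$, a typical training point can therefore be turned into a test point with little effect on how a few scores compare.

Since $F(\hat q)\ge1-\alpha$, Theorem 1 gives the first step of our plan.

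**Corollary 1 (Thinning restores the nominal level).** *The set $\widetilde C(x)=\{y:s((x,y),\xi)\le\hat q\}$, built from the thinned forest, satisfies*

$$
\mathbb P\big(Y_{\rm test}\notin\widetilde C(X_{\rm test})\mid\mathcal F\big)=1-G(\hat q)\le\alpha+\Delta. \tag{1}
$$

This modification needs no additional trees or data. If $\tilde s_{\rm test}$ stochastically dominates $s_{\rm test}$ given $\mathcal F$, then (1) also gives $\mathrm{err}\le\alpha+\Delta$, as in Theorem 1 of Einbinder et al. (2024). Proposition 1 shows that this dominance can fail.

#### 2.3.2 Convex Scores

A weaker form of dominance always holds. For i.i.d. Bernoulli$(p)$ variables $\xi_b$, define

$$
d(p)=\inf\left\{\mathbb P\Big(\sum_{b=1}^r\xi_ba_b\ge0\Big):\ r\ge1,\ a\in\mathbb R^r,\ \sum_{b=1}^r a_b=0\right\}.
$$

**Theorem 2.** *Let $\rho$ be convex. For every $P$ and every base learner,*

$$
\mathrm{err}\le\frac{\alpha+\Delta}{d(p)}\quad\text{almost surely}.
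$$

*Consequently, with $C$ depending only on $p$ and $\rho$,*

$$
\mathbb P\big(Y_{\rm test}\in\widehat C(X_{\rm test})\big)\ge1-\frac{\alpha}{d(p)}-C\Big(\frac Bn\Big)^{1/6}.
$$

No smaller factor works, even for the residual score.

**Proposition 2 (Sharpness).** *Let $0<\beta<\min\{1,\alpha/d(p)\}$. There are $B_0$ and $c>0$ such that, whenever $B_0\le B=o(n)$, some distribution and sequence of base learners satisfy*

$$
\liminf_{n\to\infty}\mathbb P(\mathrm{err}\ge\beta)\ge c .
$$

*If also $\beta<\alpha/p$, we may take $c=1$.*

Thus $\min\{1,\alpha/d(p)\}$ is exactly the best asymptotic training-conditional guarantee. The next result evaluates the constant.

**Proposition 3.** *Let $p_*=\min\{p,1-p\}$.*

1. *We have $d(p)=d(1-p)\le p_*$, with equality if $1/p_*$ is an integer.*
2. *We have $d(p)\ge(2\sqrt3-3)/\max\{3,\ \frac1{p(1-p)}-3\}>0$.*
3. *For the ordinary bootstrap, $3.26<1/d(1/e)<6.47$.*

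For half-sampling with $\alpha<1/2$, $B\to\infty$ and $B=o(n)$, the worst-case marginal coverage therefore tends to exactly $1-2\alpha$. Every other value of $p$ has $1/d(p)>2$.

**Remark 1.** The Manickam–Miklós–Singhi conjecture states that if $N\ge4K$ and $N$ real numbers have nonnegative sum, then at least a fraction $K/N$ of their $K$-subsets have nonnegative sum. A proof appears in the recent preprint of Fan and Chen (2026). Padding $a$ with zeros and letting $N\to\infty$ with $K=\lfloor p_*N\rfloor$ then gives $d(p)=p_*$ for all $p_*\le1/4$. Nothing else in this paper uses that result.

#### 2.3.3 Regression with Symmetric Unimodal Responses

Einbinder et al. (2024, Proposition 1) show that symmetric label noise is dispersive when the response is symmetric and unimodal. For $p=1/2$, a sub-forest and its complement are equally likely, so thinning noise is nearly symmetric whatever the learner does. Their reflection argument then removes the factor two.

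**Proposition 4.** *Let $p=1/2$ and use the residual score. Suppose that $Y\mid X=x$ has a density that is symmetric and unimodal about $c(x)$. Then*

$$
\mathrm{err}\le(1+B^{-1/2})(\alpha+\Delta)+\mathbb P\big(c(X_{\rm test})\notin\widehat C(X_{\rm test})\mid\mathcal F\big).
$$

The last term vanishes when the intervals contain the conditional median. The forest need not be consistent, and the errors may be heteroscedastic and heavy-tailed. Table 1 collects the bounds, and all proofs are in Appendix A.

**Table 1.** Bounds on conditional miscoverage for $B=o(n)$, up to $o_P(1)$.

| Forest used at test time | Bags | Assumption | Bound |
|---|---|---|---|
| Thinned | Any $p$ | None | $\alpha$ (Corollary 1) |
| Full | Any $p$ | Convex $\rho$ | $\alpha/d(p)$, sharp (Theorem 2) |
| Full | Half-sampling | Convex $\rho$ | $2\alpha$, sharp (Proposition 3) |
| Full | Ordinary bootstrap | Convex $\rho$ | $6.47\alpha$ (Proposition 3) |
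| Full | Half-sampling | Symmetric unimodal response, median covered | $(1+B^{-1/2})\alpha$ (Proposition 4) |

### 2.4 Disclaimer: Very Large Forests

Adding trees reduces the thinning noise, so one might expect it to help. That noise, however, is also what hides the influence of individual training points. Once $B$ is of order $n$, their influence becomes visible.

**Theorem 3.** *Suppose $B/n\to\gamma\in(0,\infty]$, and use the residual score. Each of the following occurs for some distribution and some base learner with values in $[0,1]$.*

1. *$\liminf\mathbb E\Delta>0$.*
2. *If $p=1/2$ and $\alpha<1/2$, then $\liminf\mathbb P(\mathrm{err}\ge\beta)>0$ for some $\beta>2\alpha$.*
3. *If $\gamma=\infty$, then $\mathbb P(\mathrm{err}=1)\to1$.*

By passing to subsequences, we see that $B=o(n)$ is necessary and sufficient for $\Delta\to0$ without assumptions. The same holds for the conditional $2\alpha$ guarantee under half-sampling. The learner in Theorem 3 is just a sample mean, so boundedness and stability do not prevent the failure.

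## 3 Discussion

### 3.1 Related Work

Recipe 1 is due to Johansson et al. (2014), and variants are studied by Boström et al. (2017) and Linusson et al. (2020). The idea of evaluating the test point on a sub-ensemble, as in Corollary 1, goes back to Boström et al. (2017). Zhang et al. (2020) prove asymptotic coverage under a regression model and consistency of the forest.

The closest nonasymptotic results use stability. Wang et al. (2023) treat random forests under a tail condition on the response. Soloff et al. (2024) show that bagging stabilizes every learner with bounded outputs, and Liang and Barber (2023) derive training-conditional coverage from stability. These arguments bound the numerical change in a prediction, so they give coverage after widening the interval or assuming regularity of the residual distribution. Our Lemma 1 is a counterpart of the bound of Soloff et al. for the whole distribution of a sum of trees. It involves no scale, which is why we need neither step.

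Kim et al. (2020) prove marginal coverage $1-2\alpha$ for the jackknife+-after-bootstrap with a random number of trees, and Gupta et al. (2022) extend this to other scores. Those methods evaluate each out-of-bag sub-forest at the test point and produce a different set from Recipe 1. Like Kim et al., we use the fact that a bag omitting a point is a bag from the remaining points. Without further conditions, the plain jackknife can have zero coverage (Barber et al., 2021), and the jackknife+ has no training-conditional guarantee (Bian and Barber, 2023).

The passage from noisy to clean scores comes from Einbinder et al. (2024). Medarametla and Candès (2021) use a constant-factor version of this step to cover conditional medians. The extremal problem behind $d(p)$, and its connection with the Manickam–Miklós–Singhi conjecture, are studied by Csóka (2015) and Milojević and Sudakov (2026).

### 3.2 Future Research Directions

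We have identified the optimal bootstrap factor as $1/d(1/e)$, but have only bounded its numerical value. We do not claim that the exponent $1/6$ is optimal, and our constant $C$ is not suited to numerical use. It would also be useful to treat median aggregation and bags of size $o(n)$.

## Appendix A. Mathematical Proofs

### A.1 General Analysis

Since $\Delta\le1$, we may assume that $B\le n$ and that $n$ exceeds a constant depending on $p$. We will grow trees on pools of $N\in\{n-3,\dots,n\}$ points, always with the same learner and the same bag size $m$. A given point is omitted with probability $p_N=1-m/N$ or $p_N=(1-1/N)^m$, so $|p_N-p|\le C/n$.

Let $\mathcal A_D$ be the class of subsets of $\mathbb R^D$ whose membership is determined by the signs, in $\{-,0,+\}$, of at most $D$ polynomials of degree at most $D$. Write

$$
\|\mu-\nu\|_D=\sup_{A\in\mathcal A_D}|\mu(A)-\nu(A)|,
$$

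and let $\mu^{*M}$ be the law of a sum of $M$ independent draws from $\mu$. We use three standard facts.

- **(F1)** For $r\ge l$, any $r$ polynomials of degree at most $D$ in $l$ real variables have at most $(8eDr/l)^l$ sign vectors (Warren, 1968; Goldberg and Jerrum, 1995).
- **(F2)** For independent $U_1,\dots,U_N$ and a class of $\{0,1\}$-valued functions of VC dimension at most $v$, we have $\mathbb E\sup_g\sum_j(g(U_j)-\mathbb Eg(U_j))\le C\sqrt{vN}$. This follows from symmetrization and chaining (Devroye and Lugosi, 2001, Chapters 3–4), neither of which requires identical distributions.
- **(F3)** If a function $\Xi$ of $N$ independent variables changes by at most one when one variable changes, then $\mathbb Ee^{\lambda(\Xi-\mathbb E\Xi)}\le e^{\lambda^2N/8}$ (McDiarmid, 1989).

**Lemma 1.** *Let $\theta=(S,\omega)$ consist of a bag from a pool of size $N$ and an independent seed. Let $v(\theta)\in\mathbb R^D$ be any measurable function, with law $\mu$. Let $\mu_j^{\rm in}$ and $\mu_j^{\rm out}$ be its laws given $j\in S$ and given $j\notin S$. For $a\in\{\mathrm{in},\mathrm{out}\}$ and every integer $M\ge0$,*

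$$
\sum_{j=1}^N\big\|(\mu_j^a)^{*M}-\mu^{*M}\big\|_D\le C\sqrt{MN},
$$

*where $C$ depends only on $p$ and $D$.*

**Proof.** Assume $M\ge1$. The class $\mathcal A_D$ is closed under complements, so it suffices to bound

$$
T=\sum_j\big[(\mu_j^a)^{*M}(A_j)-\mu^{*M}(A_j)\big]
$$

for arbitrary $A_1,\dots,A_N\in\mathcal A_D$.

*Step 1: reduction to an empirical process.* Let $w\in\{p_N,1-p_N\}$ be the probability that a given point has status $a$. Set $L=\lceil8M/w\rceil\le CM$. By Chebyshev's inequality, $\pi:=\mathbb P(\mathrm{Bin}(L,w)\ge M)\ge1/2$.

Draw independent copies $\theta_1,\dots,\theta_L$, and let $\zeta_j\in\{0,1\}^L$ mark those in which $j$ has status $a$. For $V=(v_1,\dots,v_L)\in\mathbb R^{DL}$, set $g_V(j,\zeta)=1$ if $\zeta$ has at least $M$ ones and the sum of the $v_b$ over the first $M$ of them lies in $A_j$. Otherwise set $g_V(j,\zeta)=0$. Let $\bar g_V(j)$ be the mean of $g_V(j,\zeta)$ over $\zeta$ with i.i.d. Bernoulli$(w)$ entries, with $V$ held fixed.

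Put $V^*=(v(\theta_1),\dots,v(\theta_L))$. Given $\zeta_j$, the marked vectors are i.i.d. from $\mu_j^a$. Vectors selected independently of $V^*$ are i.i.d. from $\mu$. Hence

$$
\mathbb Eg_{V^*}(j,\zeta_j)=\pi\,(\mu_j^a)^{*M}(A_j),\qquad
\mathbb E\bar g_{V^*}(j)=\pi\,\mu^{*M}(A_j).
$$

Split the pool into two halves $H_1,H_2$ whose sizes differ by at most one. Then

$$
\pi T\le\mathbb E\Xi_{H_1}+\mathbb E\Xi_{H_2},\qquad
\Xi_H=\sup_V\sum_{j\in H}\big(g_V(j,\zeta_j)-\bar g_V(j)\big). \tag{2}
$$

*Step 2: independent patterns.* The values of $g_V$ at $t\ge L$ points $(j,\zeta)$ are determined by the signs of at most $Dt$ polynomials in $V$, each of degree at most $D$. By (F1), shattering these points requires $2^t\le(8eDt/L)^{DL}$, which forces $t\le CL$.

Let $\mathbb E_0$ denote expectation when the $\zeta_j$, $j\in H$, are independent with their original marginal laws. By (F2) and (F3),

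$$
\mathbb E_0\Xi_H\le C\sqrt{LN},\qquad
\mathbb E_0e^{\lambda(\Xi_H-\mathbb E_0\Xi_H)}\le e^{\lambda^2N/8}. \tag{3}
$$

*Step 3: fixed bag size.* Take i.i.d. $W_1,\dots,W_N$, Bernoulli$(m/N)$ for subsampling and Poisson with mean $-\log p_N$ for the bootstrap. Then $\mathbb P(W_j=0)=p_N$ and $\mathbb E\sum_jW_j=m+O(1)$. Given $\sum_jW_j=m$, these variables have the law of the multiplicities in one bag. The conditional law of $(W_j)_{j\in H}$ has density, relative to the unconditional law, at most

$$
\frac{\max_r\mathbb P(\sum_{j\notin H}W_j=r)}{\mathbb P(\sum_jW_j=m)}\le K_0(p).
$$

Indeed, by Stirling's formula the numerator and denominator are both of order $n^{-1/2}$.

The $L$ bags are independent, so the true law of $(\zeta_j)_{j\in H}$ has density at most $K_0^L$ relative to the law in Step 2. Jensen's inequality and (3) give, for $\lambda>0$,

$$
\lambda(\mathbb E\Xi_H-\mathbb E_0\Xi_H)\le L\log K_0+\lambda^2N/8 .
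$$

Taking $\lambda=\sqrt{L/N}$ yields $\mathbb E\Xi_H\le C\sqrt{LN}$, and (2) completes the proof. ∎

We now turn training points into test points, one at a time. For $r\in\{0,1,2,3\}$, define experiment $\mathcal E_r$ as follows. Draw six marked points $Z^1,\dots,Z^6$ and $n-3$ unmarked points, all i.i.d. from $P$. Grow $B$ trees on the pool consisting of the unmarked points and $Z^1,\dots,Z^r$. For $l\le r$, let $\xi^l$ be the out-of-bag pattern of $Z^l$. For $l>r$, let $\xi^l$ consist of fresh Bernoulli$(p)$ coins. Put $t_l=s(Z^l,\xi^l)$, and let

$$
\Gamma=\big(\mathbb 1\{t_l\le t_{l'}\}\big)_{l,l'\le6}.
$$

**Lemma 2.** *For $r\in\{1,2,3\}$, the laws of $\Gamma$ in $\mathcal E_r$ and $\mathcal E_{r-1}$ are within total variation distance $C\sqrt{B/n}$, where $C$ depends only on $p$ and $\rho$.*

**Proof.** The matrix $\Gamma$ takes boundedly many values, so we fix one value $\Gamma_0$ and compare its probabilities.

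Work in $\mathcal E_r$, whose pool has size $N=n-3+r$. Let $J$ index the unmarked points together with $Z^r$, so $|J|=n-2$. These points are exchangeable and the law of a bag is invariant under relabeling. We may therefore assign mark $r$ to a uniformly random $j\in J$ without changing the law of $\Gamma$.

Condition on all $n+3$ data points. Include the coins $\xi^l_b$, $l>r$, in the seed of tree $b$, and define

$$
v(\theta_b)=\big(\xi^l_b,\ \xi^l_b\varphi_b(Z^l)\big)_{l\ne r}\in\mathbb R^{5(k+1)} .
$$

This function does not depend on $j$, and $\sum_bv(\theta_b)$ determines $t_l$ for every $l\ne r$.

Fix $j$, let $O$ be the set of trees omitting $j$, and put $M=B-|O|$. Condition further on $O$ and on the trees in $O$. This fixes $t_r$ and $u=\sum_{b\in O}v(\theta_b)$. The remaining sum $u'=\sum_{b\notin O}v(\theta_b)$ has law $(\mu_j^{\rm in})^{*M}$.

By the Tarski–Seidenberg theorem, the pairs $(u+u',t_r)$ with $t_r$ finite that give $\Gamma=\Gamma_0$ form a semialgebraic set depending only on $\rho$, $r$ and $\Gamma_0$. The same holds for the values of $u+u'$ when $t_r=\infty$. With $u$ and $t_r$ fixed, the event is therefore $\{u'\in A\}$ for some $A\in\mathcal A_D$, where $D$ depends only on $\rho$. We pad $v$ with zeros if necessary.

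Replace every tree outside $O$ by an independent tree conditioned to omit $j$, and continue to compute $t_r$ from $O$. Now $u'$ has law $(\mu_j^{\rm out})^{*M}$. The probability of $\Gamma=\Gamma_0$ changes by at most

$$
\|(\mu_j^{\rm in})^{*M}-\mu^{*M}\|_D+\|(\mu_j^{\rm out})^{*M}-\mu^{*M}\|_D .
$$

The law of $M\le B$ depends neither on $j$ nor on the data. Averaging over $M$ and $j$, Lemma 1 bounds the change by $C\sqrt{BN}/(n-2)\le C\sqrt{B/n}$, for every value of the data.

After the replacement, the $B$ trees are i.i.d. trees on the pool without $j$, independent of $O$. The indicators of $O$ are i.i.d. Bernoulli$(p_N)$. This is $\mathcal E_{r-1}$, except that the coins $\xi^r_b$ have parameter $p_N$ in place of $p$. Correcting them costs at most $B|p_N-p|\le CB/n\le C\sqrt{B/n}$. ∎

**Proof of Theorem 1.** We first show that

$$
\Delta^3\le3\int(F-G)^2\,d(F+G). \tag{4}
$$

Suppose $F(t_0)-G(t_0)=\eta>0$. For $u\in(G(t_0),F(t_0)]$, the quantile $t=F^{-1}(u)$ satisfies $t\le t_0$ and $F(t)\ge u$. Thus $F(t)-G(t)\ge u-G(t_0)$, and integrating over $u$ gives $\int(F-G)^2dF\ge\eta^3/3$. Exchanging $F$ and $G$ handles the other sign, which proves (4).

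Now define

$$
h=\sum_{l\in\{3,6\}}\big(\mathbb 1\{t_1\le t_l\}-\mathbb 1\{t_4\le t_l\}\big)\big(\mathbb 1\{t_2\le t_l\}-\mathbb 1\{t_5\le t_l\}\big).
$$

This is a function of $\Gamma$, and $|h|\le2$. Given $\mathcal F$, draw $t_1,t_2,t_3$ from $F$ and $t_4,t_5,t_6$ from $G$, all independently. Then $\mathbb E[h\mid\mathcal F]$ is the integral in (4).

Drawing from $F$ amounts to drawing a uniform training index. The three indices are distinct except with probability at most $3/n$, and when they are distinct the six scores have the law of $\mathcal E_3$. Therefore

$$
\mathbb E\int(F-G)^2\,d(F+G)\le\mathbb E_{\mathcal E_3}h+12/n .
$$

In $\mathcal E_0$ the six scores are exchangeable. Swapping $t_1$ and $t_4$ changes the sign of $h$, so $\mathbb E_{\mathcal E_0}h=0$. Three applications of Lemma 2 give $\mathbb E_{\mathcal E_3}h\le C\sqrt{B/n}$, and (4) finishes the proof. ∎

### A.2 Convex Scores

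**Proof of Theorem 2.** Fix $\mathcal F$ and $z$. Let $\bar\varphi$ be the average of all the $\varphi_b(z)$, let $g$ be a subgradient of $\rho$ at $\bar\varphi$, and set $a_b=\langle g,\varphi_b(z)-\bar\varphi\rangle$. These numbers sum to zero.

If $\sum_b\xi_ba_b\ge0$, then $s(z,\xi)\ge s(z,\mathbf 1)$. This follows from convexity when $\xi\ne\mathbf 0$ and from the definition when $\xi=\mathbf 0$. Hence

$$
\mathbb P(\tilde s_{\rm test}\ge s_{\rm test}\mid\mathcal F,Z_{\rm test})\ge d(p).
$$

Together with (1), this gives

$$
d(p)\,\mathrm{err}\le\mathbb P(\tilde s_{\rm test}>\hat q\mid\mathcal F)\le\alpha+\Delta .
$$

The marginal bound follows from Theorem 1 and $\mathbb E\Delta\le(\mathbb E\Delta^3)^{1/3}$. ∎

For the lower bounds we use the following consequence of $\lceil(1-\alpha)(n+1)\rceil\le(1-\alpha)n+2$:

$$
\frac1n\#\{i:s_i\ge t\}\le\alpha-\frac2n\quad\Longrightarrow\quad\hat q<t. \tag{5}
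$$

**Proof of Proposition 2.** Let $X\sim\text{Bernoulli}(\beta)$ and $Y=0$. Tree $b$ ignores the data and predicts $xT_b$, where the $T_b>0$ are i.i.d. and generated from the seeds. With $t=B^{-1}\sum_bT_b$, we have $s_{\rm test}=X_{\rm test}t$, so $\hat q<t$ implies $\mathrm{err}\ge\beta$.

By Theorem 1, $\Delta\to0$ in probability. In view of (5), it suffices to find an event of the stated probability on which $\mathbb P(\tilde s_{\rm test}\ge t\mid\mathcal F)\le\alpha-\eta$ for a fixed $\eta>0$.

For the first claim, choose $a\in\mathbb R^r$ with sum zero such that $\pi=\mathbb P(\sum_b\xi_ba_b\ge0)$ satisfies $\beta\pi<\alpha$. Set $a_j=0$ for $r<j\le B$, fix $c_0>\max_j|a_j|$, and let $T_b=c_0+a_{J_b}$ with $J_b$ uniform on $\{1,\dots,B\}$. Each of $1,\dots,r$ occurs exactly once among the $J_b$ with probability

$$
\frac{B!}{(B-r)!\,B^r}\Big(1-\frac rB\Big)^{B-r},
$$

which exceeds $e^{-r}/2$ for large $B$. On this event $t=c_0$ and

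$$
\mathbb P(\tilde s_{\rm test}\ge t\mid\mathcal F)\le\beta\pi+(1-p)^B.
$$

This is at most $\alpha-\eta$ once $B\ge B_0$.

For the second claim, let $T_b=(B+1)^{J_b}$ with $J_b$ uniform on $\{1,\dots,nB^2\}$. The $J_b$ are distinct with probability at least $1-1/n$. In that case, every nonempty sub-forest missing the largest value $T_{\max}$ has mean at most $T_{\max}/(B+1)<t$. Thus

$$
\mathbb P(\tilde s_{\rm test}\ge t\mid\mathcal F)\le\beta p+(1-p)^B,
$$

which suffices when $\beta p<\alpha$ and $B\ge B_0$. ∎

**Proof of Proposition 3.** *Part 1.* Symmetry follows from $\sum_b\xi_ba_b=\sum_b(1-\xi_b)(-a_b)$. The vector $(r-1,-1,\dots,-1)$ gives probability $p+(1-p)^r$, so $d(p)\le p$. If $1/p$ is an integer, assign each index independently and uniformly to one of $1/p$ groups. Some group has nonnegative sum, so by symmetry each group does with probability at least $p$.

*Part 2.* We use the fourth-moment bound of He et al. (2008), and include its short proof. For $a\neq0$ with sum zero, normalize $W=\sum_b(\xi_b-p)a_b=\sum_b\xi_ba_b$ to have variance one. Then

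$$
\kappa:=\mathbb EW^4=3+\Big(\frac1{p(1-p)}-6\Big)\frac{\sum_ba_b^4}{(\sum_ba_b^2)^2}\le\max\Big\{3,\frac1{p(1-p)}-3\Big\}.
$$

The polynomial $Q(u)=2u+3u^2-u^4=u(u+1)^2(2-u)$ is nonpositive for $u\le0$. Its maximum is $(9+6\sqrt3)/4$, attained at $u=(1+\sqrt3)/2$. With $\lambda=\sqrt{3/(2\kappa)}$,

$$
\frac9{4\kappa}=\mathbb EQ(\lambda W)\le\frac{9+6\sqrt3}4\,\mathbb P(W\ge0).
$$

Hence $\mathbb P(W\ge0)\ge(2\sqrt3-3)/\kappa$.

*Part 3.* At $p=1/e$, Part 2 gives $1/d(p)\le3+2\sqrt3<6.47$. For the other direction, take three entries equal to $1$ and $r-3$ entries equal to $-3/(r-3)$. As $r\to\infty$, the negative entries contribute $-3p+o_P(1)$, and $1<3p<2$. Hence

$$
d(p)\le\mathbb P(\mathrm{Bin}(3,p)\ge2)=3e^{-2}-2e^{-3}<1/3.26. \qquad ∎
$$

### A.3 Regression

**Proof of Proposition 1.** Fix $B$ and $\varepsilon$, and take two independent test points. We claim that their $2B$ nearest in-bag neighbors are distinct with probability tending to one. As $\ell\to\infty$, the trees use distinct coordinates with probability tending to one. Given this, neighbors from two different trees are independent uniform training indices. Within one tree, the two test points share a neighbor with probability at most the expected length of the largest cell, which tends to zero. This proves the claim.

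The responses are independent of these indices. Computing first and second moments therefore gives, in probability,

$$
\begin{aligned}
\mathbb P(s_{\rm test}=0\mid\mathcal F)&\to(1-\varepsilon)^{B+1}+\varepsilon^{B+1},\\
G(0)&\to(1-\varepsilon)(1-p\varepsilon)^B+\varepsilon(1-p+p\varepsilon)^B-(1-p)^B .
\end{aligned}
$$

Choose $\lambda>0$ with $e^{-\lambda}<1-\beta$ and $e^{-p\lambda}>1-\alpha$, and set $\varepsilon=\lambda/B$. For a large fixed $B$, the first limit is below $1-\beta$ and the second is above $1-\alpha$. By Theorem 1, $\hat q=0$ with probability tending to one, and then $\mathrm{err}=\mathbb P(s_{\rm test}>0\mid\mathcal F)$. ∎

**Proof of Proposition 4.** Fix $\mathcal F$. The claim is trivial if $\hat q=\infty$. Otherwise fix $x$ with $c(x)\in\widehat C(x)=[y_-,y_+]$, and let

$$
\psi(\xi)=\mathbb P\big(s((x,Y),\xi)>\hat q\mid X=x,\mathcal F\big).
$$

Put $K=\sum_b\xi_b$ and $r=\min\{K,B-K\}/\max\{K,B-K\}$. We claim that

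$$
\psi(\xi)+\psi(\mathbf 1-\xi)\ge(1+r)\,\psi(\mathbf 1). \tag{6}
$$

This is clear for $K\in\{0,B\}$. Otherwise, the full prediction is the average of the predictions of $\xi$ and $\mathbf 1-\xi$ with weights $K/B$ and $1-K/B$. These two sub-forests therefore shift the interval by $u$ and $-u'$, in some order, where $u,u'\ge0$, $u'\ge ru$ and $u\ge ru'$.

Let $H(t)=\mathbb P(Y>t\mid X=x)$. Since $y_+\ge c(x)$, the density at $y_+-w$ is at least the density at $y_++w$ for all $w\ge0$. The density is also nonincreasing to the right of $y_+$. These two facts give, in turn,

$$
H(y_+-u')-H(y_+)\ge H(y_+)-H(y_++ru)\ge r\big(H(y_+)-H(y_++u)\big).
$$

Hence $H(y_++u)+H(y_+-u')\ge(1+r)H(y_+)$. Adding the corresponding inequality for the lower tail proves (6).

For $p=1/2$, the vectors $\xi$ and $\mathbf 1-\xi$ have the same law. Moreover,

$$
\frac{1+r}2=\frac1{1+|2K-B|/B},\qquad \mathbb E|2K-B|\le\sqrt B .
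$$

By (6) and Jensen's inequality, $\psi(\mathbf 1)\le(1+B^{-1/2})\,\mathbb E_\xi\psi(\xi)$. Integrate over the $x$ with $c(x)\in\widehat C(x)$, apply (1), and bound the miscoverage at every other $x$ by one. ∎

### A.4 Very Large Forests

**Proof of Theorem 3.** Let $X=(U,V)$, with independent $U\sim\text{Bernoulli}(\varepsilon)$ and $V\sim\text{Bernoulli}(\beta)$, where $0<\varepsilon<\min\{\alpha,1/2\}$. Let $Y=V$. At $x=(u,v)$, tree $b$ predicts $v\bar U_b$, where $\bar U_b$ is the mean of $U$ over its bag.

Put $t=1-B^{-1}\sum_b\bar U_b$, which is positive with probability tending to one. Then $s_{\rm test}=V_{\rm test}t$, so $\hat q<t$ implies $\mathrm{err}\ge\beta$.

Let $\bar U$ be the mean over the training set, let $A_b=m(\bar U_b-\bar U)$, and let $\bar A$ be the mean of the $A_b$. For a point with $V=1$, the score of sub-forest $\xi$ is at least $t$ exactly when

$$
T(\xi):=\sum_b\xi_b(A_b-\bar A)\le0 .
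$$

Condition on $U_1,U_2,\dots$, so that $\bar U\to\varepsilon$ almost surely. Write $\nu=\lim m/n$. Let $\sigma^2=p(1-p)\varepsilon(1-\varepsilon)$ for subsampling and $\sigma^2=\nu\varepsilon(1-\varepsilon)$ for the bootstrap. The pairs $(\xi_{1b},A_b)$ are i.i.d. over $b$, and the formulas for the mean and variance of a sample total give

$$
\begin{aligned}
\mathbb EA_b&=0, & \mathbb E[A_b\mid\xi_{1b}=1]&=\frac{m(\bar U-U_1)}{n-1},\\
\mathbb EA_b^2/n&\to\sigma^2, & \mathbb E[A_b^2\mid\xi_{1b}=1]/n&\to\sigma^2 .
\end{aligned}
$$

Also $\mathbb EA_b^4=O(n^2)$, by Hoeffding's (1963) inequality for sampling with or without replacement. Now write

$$
T(\xi_1)=\sum_b(\xi_{1b}-p_n)A_b-\bar A\sum_b(\xi_{1b}-p_n).
$$

The last term is $O_P(\sqrt n)=o_P(\sqrt{nB})$. Each summand of the first term has mean tending to $p\nu(\varepsilon-U_1)$, variance $(1+o(1))\,np(1-p)\sigma^2$, and fourth moment $O(n^2)$. Lyapunov's central limit theorem gives

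$$
\mathbb P\big(T(\xi_1)\le0\mid U_1,U_2,\dots\big)\to\Phi\big(\tau(U_1-\varepsilon)\big),\qquad
\tau=\frac\nu\sigma\sqrt{\frac{\gamma p}{1-p}}\in(0,\infty]. \tag{7}
$$

For an independent Bernoulli$(p)$ vector $\xi$, the summands have mean zero, and the same argument gives $\mathbb P(T(\xi)\le0)\to1/2$.

Let $R_n=n^{-1}\#\{i:s_i\ge t\}$. Since $\mathbb P(\xi_1=\mathbf 0)\to0$, equation (7) yields $\mathbb ER_n\to\beta\vartheta$, where

$$
\vartheta=(1-\varepsilon)\Phi(-\tau\varepsilon)+\varepsilon\,\Phi\big(\tau(1-\varepsilon)\big)<\tfrac12 .
$$

For finite $\tau$, the inequality holds because $(\Phi(u)-1/2)/u$ is strictly decreasing on $(0,\infty)$ and $\varepsilon<1-\varepsilon$. For $\tau=\infty$, we have $\vartheta=\varepsilon$.

*Part 1.* Take $\beta=1$. Then

$$
\mathbb E\Delta\ge\mathbb P(\tilde s_{\rm test}\ge t)-\mathbb ER_n\to\tfrac12-\vartheta>0 .
$$

*Part 2.* Take $2\alpha<\beta<\min\{1,\alpha/\vartheta\}$. Markov's inequality and (5) give

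$$
\liminf\mathbb P(\mathrm{err}\ge\beta)\ge1-\beta\vartheta/\alpha>0 .
$$

*Part 3.* Take $\beta=1$. By (7) with $\tau=\infty$, the points with $U_i=0$ contribute $o_P(1)$ to $R_n$. Hence $R_n\le\varepsilon+o_P(1)$. Since $\varepsilon<\alpha$, implication (5) gives $\hat q<t$, and thus $\mathrm{err}=1$, with probability tending to one. ∎
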